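# On the Rate of Smooth Fully Recursive Nonparametric Identification of Strong Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A semirecursive kernel estimator of a function $H$ of density functionals stores a running sum for each functional. We ask whether it suffices to store the estimate alone, updating it smoothly and by small steps. Let $m$ be the input dimension, $\nu$ the smoothness, and $r\in\{0,1\}$ the order of the derivatives involved. If $m+2r<6\nu$ and a level set of $H$ satisfies a curvature condition, every such procedure loses a power of the sample size in worst-case mean-square error. For the volatility and response functions with $m+2r\le2\nu$, the best exponent is exactly $2\nu/(4\nu+m+2r)$, instead of $2\nu/(2\nu+m+2r)$. In contrast, for rational $H$ and bounded, geometrically mixing observations, the loss in the exponent disappears when $(m+2r)/\nu$ is large. For the two functions named, $m+2r\ge28\nu$ suffices.

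## 1. INTRODUCTION

Let $Z_l=(X_l,Y_l)\in\mathbb R^m\times\mathbb R$, $l\ge1$, be a strictly stationary sequence of inputs and outputs with unknown density $f$.

**Definition 1.** The *strong mixing coefficient* $\alpha(\tau)$ is the supremum of $|\mathbf P(EE')-\mathbf P(E)\mathbf P(E')|$ over all $l$, all events $E$ determined by $Z_1,\dots,Z_l$, and all events $E'$ determined by $Z_{l+\tau},Z_{l+\tau+1},\dots$.

Fix $x\in\mathbb R^m$ and finitely many functions $g_i$. Many characteristics of a stochastic system have the form $H(A)$, where $H$ is a known smooth function and the coordinates of $A$ are some of the numbers
$$a_i(x)=\int g_i(y)f(x,y)\,dy,\qquad a_i^{(1j)}(x)=\frac{\partial a_i(x)}{\partial x_j}.$$
Put $r=1$ if a derivative occurs, and $r=0$ otherwise. For $g_i(y)=y^i$, examples are the regression function $a_1/a_0$ and the volatility and response functions
$$\frac{a_2a_0-a_1^2}{a_0^2},\qquad \frac{a_1^{(1j)}a_0-a_1a_0^{(1j)}}{a_0^2}.\tag{1}$$

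Kitaeva and Koshkin [1] compute a kernel estimator $A_n$ recursively and substitute it into $H$. With kernels of order $\nu$, they obtain a mean-square error (MSE) of order $n^{-1/\beta}$, where
$$\beta=1+\mu,\qquad \mu=\frac{m+2r}{2\nu}.$$
This is the classical optimal order [2]. However, the procedure is only *semi*recursive: the next estimate cannot be computed from the current estimate and the new observation. We study whether it can be improved to a recursion
$$T_n=T_{n-1}+\varphi_n(T_{n-1},Z_n),\qquad T_n\in\mathbb R.\tag{2}$$

For the regression function, such a recursion was proposed by Révész [3], and it attains the optimal rate [4]. A Robbins–Monro scheme with a fixed estimating function requires convex level sets. The same obstruction is known in elicitation theory [5, 6], and it excludes the variance. It says nothing about (2), where $\varphi_n$ may vary arbitrarily with $n$. Lower bounds that count bits of memory [7, 8] concern a different restriction. We know of no published rate bounds for general recursions (2) estimating the functions (1).

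We show that for smooth recursions with small steps the answer depends on $\mu$. For $\mu<3$, curvature of a level set always costs a power of $n$ (Theorem 1). For rational $H$ and large $\mu$, the exponent $1/\beta$ can be approached arbitrarily closely (Theorem 2). For the functions (1) and $\mu\le1$, we find the exact exponent (Theorem 3).

Several tools are borrowed. Motion along Lie brackets comes from nonholonomic control [9], multiplication by commutators from bounded-register computation [10], and symmetrized commutators from product formulas [11]. The lower bounds use tame estimates for compositions, as in [12].

## 2. ASYMPTOTIC PROPERTIES OF FULLY RECURSIVE PROCEDURES

Fix an integer $\nu\ge2$, a constant $C_0$, and a closed ball $B$ near which $H$ is infinitely differentiable. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Definition 2.** A sequence *belongs to the class* $\mathcal P$ if

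1. $\alpha(\tau)\le C_0e^{-\tau/C_0}$, $|g_i(Y_l)|\le C_0$ almost surely, and $A\in B$;
2. in the unit ball about $x$, the density of $X_l$, the functions $a_i$, and their derivatives up to order $\nu+r$ are bounded by $C_0$.

**Definition 3.** An estimator (2) with constant $T_0$ is *fully recursive* if
$$\varphi_n(t,z)=O\big(n^{-1/(2\beta)}\big),\qquad \partial_t^k\varphi_n(t,z)=O(1)\quad\text{for each }k\ge1,\tag{3}$$
uniformly in bounded $t$ and in the possible values $z$ of an observation. By $\kappa(H)$ we denote the infimum of those $\kappa$ for which some fully recursive estimator satisfies
$$\sup_{\mathcal P}\mathbf E\,(T_n-H(A))^2=O(n^{-1/\kappa}).\tag{4}$$

The first condition in (3) says that one observation moves the estimate by no more than the order of the optimal error. With optimal bandwidths, the steps in [1, 4] are much smaller, namely $O(n^{-1/\beta})$. The second condition excludes updates that read auxiliary statistics from remote digits of $T_n$.

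Call the coordinates of $A$ of order $r$ *leading*, and let $\nabla_*H$ be the gradient with respect to them.

**Definition 4.** The function $H$ is *curved* if there is an interior point $a^0$ of $B$ such that

1. $a^0=A$ for an i.i.d. sequence in $\mathcal P$ whose density $f_0$ satisfies item 2 of Definition 2 with a constant smaller than $C_0$;
2. $f_0$ is bounded away from zero on the product of a neighborhood of $x$ and a bounded interval $\mathcal Y$, and the $g_i$ are linearly independent in $L_2(\mathcal Y)$;
3. $\nabla_*H(a^0)\ne0$, and the direction of $\nabla_*H$ is not constant on any neighborhood of $a^0$ in the level set $\{H=H(a^0)\}$.

It is *parabolic* if, after some coordinates are frozen at their values at $a^0$, item 3 still holds and $H$ becomes a nonzero multiple of one coordinate plus a polynomial of degree exactly two in the others.

### 2.1. Restrictions on an accurate recursion

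In this subsection $H$ is curved, and a fully recursive estimator satisfies (4) with some $\kappa\ge\beta$. In the parabolic case, frozen coordinates are omitted.

For large $n$, let $\varepsilon=Cn^{-1/(2\kappa)}$ bound both the steps and the root MSE at times $n,\dots,2n$. Fix a small $\eta>0$ and put
$$\omega=n^{-\eta},\qquad R=\varepsilon\omega^{-2}.$$
We write $u\preceq v$, or $u=\tilde O(v)$, if $|u|\le n^cv$ for every $c>0$ and all large $n$, uniformly in the other variables.

We first construct a family of densities. Let $g_i^*$ be the basis dual to the $g_i$ in their span in $L_2(\mathcal Y)$, extended by zero. For a coordinate $e$ associated with $g_i$, put $\psi_e(x',y)=b_e(x'-x)g_i^*(y)$. Here $b_e$ is smooth, with small support and zero integral. Its value and gradient at the origin are chosen so that adding $\psi_e$ to a density raises coordinate $e$ by one and changes no other coordinate. For leading $e$ and $0<\zeta\le1$, put
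$$\psi_{e\zeta}(x',y)=\zeta h^r\,b_e\Big(\frac{x'-x}{h}\Big)g_i^*(y),\qquad h=\zeta^{1/\nu}.$$
This perturbation raises coordinate $e$ by $\zeta$, has bounded $x'$-derivatives up to order $\nu+r$, and satisfies
$$\int\psi_{e\zeta}^2/f_0\le C\zeta^{2\beta}.\tag{5}$$
With $\zeta=n^{-1/(2\beta)}$, the usual two-point argument gives $\kappa(H)\ge\beta$.

Let $\zeta$ now run over finitely many *scales* $R^{1-z}$, with fixed $z\in(0,1]$. For $p=(a,\theta)$, set
$$f_p=f_0+\sum_e(a_e-a_e^0)\psi_e+\sum_{e,\zeta}\theta_{e\zeta}(\psi_{e\zeta}-\zeta\psi_e).$$
Here $\theta$ lies in a small cube about zero. The point $a$ lies in a small neighborhood $\Omega$ of $a^0$, which is a box in local coordinates whose first member is $H(a)$, ranging over an interval $J$. The i.i.d. sequence with density $f_p$ belongs to $\mathcal P$ and has $A=a$. Moreover, $f_0/2\le f_p\le2f_0$.

Take $J$ short enough. By item 3 of Definition 4, every level set in $\Omega$ then contains two points with uniformly linearly independent leading gradients. Hence every $a\in\Omega$ has a *partner* $a'\in\Omega$ such that $H(a')=H(a)$ and the vectors $\nabla_*H(a)$, $\nabla_*H(a')$ are uniformly linearly independent.

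A *window* is a set of consecutive times in $(n,2n]$. Let $\Phi_I(t,p)=t+u_I(t,p)$ be the composition, over a window $I$, of the mean updates $t\mapsto t+\mathbf E_p\varphi_l(t,Z)$. The *length* of $I$ is
$$\ell(I)=\sum_{l\in I}\sigma_l,\qquad \sigma_l=n^{-1}+\sup_{t\in J}\big(\mathbf D_0\,\varphi_l(t,Z)\big)^{1/2},$$
where $\mathbf D_0$ is the variance under $f_0$.

The *tube* is the set of $(t,p)$ for which $s=(t-H(a))/R$ lies in $S=[-2,2]$. A window is *quiet* if $|u_I|\le2\omega R$ on the tube for all its subwindows $I$.

To keep compositions inside their domains, we repeatedly remove pieces of size $O(\omega)$ from the ends of $S$ and $J$, without changing notation. This happens at most a power of $\ln n$ times, so the total removed is $\tilde O(\omega)$. The numbers $\sigma_l$ always refer to the original $J$, which contains all values of $t$ in the tube after the first removal.

Within a given quiet window, consider the subwindows with $\ell(I)\le\ell$, and put
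$$\Lambda(\ell)=\sup|\partial_tu_I(t,p)|,\qquad \Delta(\ell)=\sup|\partial_tu_I(t,p)-\partial_tu_I(t',p')|.$$
The suprema are over these subwindows and over the tube. In the second one, $H(a)=H(a')$ and $\theta=\theta'$. Thus $\Lambda$ measures how much the recursion can contract errors, and $\Delta\le2\Lambda$.

**Lemma 1** (noise in a quiet window). *If $I$ is quiet, then $\ell(I)\preceq\sqrt n\,\varepsilon$ and $|u_I(H(a),p)|\le C\varepsilon$. Under $f_p$, with probability $1-O(1/n)$, the composition of the random updates over $I$ has derivative $1+O(\omega^{1/4})$ for all $|t-H(a)|\le R/2$.*

**Lemma 2** (growth of the contraction). *In a quiet window,*
$$\Lambda(k\ell)\le Ck\Lambda(\ell),\qquad k\ge1,\quad \ell\ge R.\tag{6}$$
*Let $\zeta$ be one of the scales and $\ell_0=R\zeta^{-\beta}$. Then $\Lambda(\ell_0)\preceq R/\zeta$. If $\Delta(\ell_0)\preceq R^z$ with $0<z\le1$, then*
$$\Lambda(\ell_0R^{-z})\preceq R/\zeta.\tag{7}$$

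**Lemma 3** (parabolic functions). *If $H$ is parabolic, then $\Delta(1/R)\preceq R$ in every quiet window.*

**Lemma 4** (contraction is necessary). *There are no $\kappa'>\kappa$ and $z>0$ such that, for all small $\eta$, every quiet window satisfies $\Lambda(R^{1-\kappa'})\preceq R^z$.*

### 2.2. Recursions composed of linear-fractional maps

Now let $\varepsilon$ be a small negative power of two. All bounds below are uniform over $\mathcal P$.

A *signal of weight* $w\ge1$ is a function $\xi(Z)$ such that $\mathbf E\xi=O(1)$, $\mathbf E\xi^2=O(w^2)$, and $\sup|\xi|=O(w^2)$. Constants are signals of weight one. Take a smooth, compactly supported kernel $\boldsymbol K$ of order at least $\nu$, and put $h=\zeta^{1/\nu}$. Let $\xi_\zeta$ be the vector whose coordinates are
$$h^{-m}g_i(Y)\boldsymbol K\Big(\frac{x-X}h\Big)$$
or their derivatives in $x_j$, according to the coordinates of $A$. These are signals of weight $\zeta^{-\mu}$, and $\mathbf E\xi_\zeta=A+O(\zeta)$.

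A *letter* consists of a signal $\xi$ and one of the fields $t^i\partial_t$, $i=0,1,2$. It stands for the linear-fractional map $\exp(\varepsilon\,\mathbf E\xi\,t^i\partial_t)$. A *word* is a sequence of letters, applied from left to right. Its weight is the sum of their weights. Its partial products are the maps given by initial segments, possibly ending with a fraction of a letter. Reversing the order and the signs gives the inverse word.

A *frame* $(t_0,\zeta)$ is the coordinate $s=(t-t_0)/\zeta$. In a frame we put $\delta=\varepsilon/\zeta$ and $V_i=s^i\partial_s$, and we identify maps and fields with $2\times2$ matrices. In all our frames, $\delta$ is a fixed positive power of $\varepsilon$ and $1/\delta$ is an integer. Frames may depend on the unknown distribution, but words never do.

**Definition 5.** A word *realizes* a bounded combination $V$ of $V_0,V_1,V_2$ in a frame if its product is $\exp(\delta V+O(\delta^3))$ and all its partial products are $\mathrm{Id}+O(\delta)$.

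**Lemma 5** (polynomials). *Let $G_0,G_1,G_2$ be polynomials of degree at most $2^k$. In the frame $(0,1)$, the field $\sum_iG_i(\mathbf E\xi_\zeta)\,t^i\partial_t$ is realized by a word of weight $O(\varepsilon^{-k}\zeta^{-\mu})$.*

**Lemma 6** (successive refinement). *Let $H=P/Q$, where $P,Q$ are polynomials of degree at most $2^q$ and $Q>0$ on $B$. Let $\mu\ge\max\{14,4q+6\}$. Fix $K\ge1$ and put $\varepsilon=2^{-j2^K}$, $\delta_k=\varepsilon^{2^{-k}}$, and $\zeta_k=\varepsilon/\delta_k$. For $1\le k\le K$ and large $j$, there is a word of weight*
$$O\big(\varepsilon^{-\beta}\delta_k^{1+\mu/2}\big)\tag{8}$$
*that realizes $\tau_kV_2$ in a frame $(H_k,\zeta_k)$, where $H_k=H(A)+O(\zeta_k)$ and $c\le\tau_k\le C$.*

**Lemma 7** (execution of a word). *Let a word have weight $O(W)$, where $W$ is a fixed power of $1/\varepsilon$, and let $w$ be the largest weight of its letters. Suppose that, in a frame with $t_0=H(A)+o(1)$, its partial products are bounded and move $s=0$ by $o(1)$.*

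*Then the word can be executed on $O(W^2\ln^2\varepsilon)$ consecutive observations by updates (2). These preserve a fixed interval $J_1\supset H(B)$, and $\varphi_n$ and each of its $t$-derivatives are $O(\varepsilon w/W)$. With probability $1-O(\varepsilon^2)$, the state after the $l$th update belongs to $\hat\Gamma_l(L_l)\subset J_1$ for every $l$. Here*

1. *$\hat\Gamma_l=\Gamma_l(\mathrm{Id}+O(\delta\ln^2\varepsilon))$, where $\Gamma_l$ is the corresponding partial product;*
2. *$L_0\supset L_1\supset\dots$ are segments containing $t_0$, and $L_0$ joins $t_0$ to the initial state in $J_1$.*

The lemmas are proved in the Appendix.

## 3. MSE OF FULLY RECURSIVE ESTIMATORS

For $1<\beta<4$, define
$$v_{-1}=v_0=\beta,\qquad v_{k+1}=v_k-v_{k-1}/\beta.$$
If $\beta=4\cos^2\vartheta$, then $v_k=\beta^{1-k/2}\sin((k+2)\vartheta)/\sin2\vartheta$. Hence there is a first index $k_*$ with $v_{k_*}\le0$. Put
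$$\kappa_*(\beta)=\beta-v_{k_*+1}>\beta.$$
For example, $\kappa_*(\beta)=3-1/\beta$ for $\beta\le2$, and $\kappa_*(3)=28/9$.

**Theorem 1** (loss of rate). *If $H$ is curved and $\mu<3$, then $\kappa(H)\ge\kappa_*(\beta)>\beta$. This remains true if $\mathcal P$ is restricted to independent observations.*

**Proof.** Suppose that (4) holds with $\beta\le\kappa<\kappa_*$. Put $z_k=v_{k-1}/\beta$ and use the scales $R^{1-z_k}$, $0\le k\le k_*$. We claim that in a quiet window
$$\Lambda(R^{v_k-\mu})\preceq R^{z_k},\qquad 0\le k\le k_*.\tag{9}$$
For $k=0$, this is the bound $\Lambda(\ell_0)\preceq R/\zeta$ with $\zeta=1$. If (9) holds for some $k<k_*$, take $\zeta=R^{1-z_{k+1}}$. Then $\ell_0=R^{v_k-\mu}$ and $\Delta(\ell_0)\preceq R^{z_k}$. Since $v_k-z_k=v_{k+1}$, inequality (7) gives (9) for $k+1$.

For $\kappa<\kappa'<\kappa_*$, relations (6) and (9) yield
$$\Lambda(R^{1-\kappa'})\preceq R^{z_{k_*}}+R^{\kappa_*-\kappa'}.$$
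This contradicts Lemma 4. △

**Theorem 2** (attainable rates). *Let $H=P/Q$, where $P,Q$ are polynomials of degree at most $2^q$ and $Q>0$ on $B$. Then $\kappa(H)\le\beta+q$. If $\mu\ge\max\{14,4q+6\}$, then $\kappa(H)\le\beta$.*

**Proof.** We divide time into epochs $j\ge j_0$, with $j_0$ large, and execute one word per epoch by Lemma 7. Idle steps are added so that $n\asymp W^2\ln^2\varepsilon$ during each epoch after the first.

For the first assertion, take $\varepsilon=2^{-j}$ and $W=\varepsilon^{-\beta-q}$. Lemma 5 realizes $(P-Qt)\partial_t$, with $P,Q$ evaluated at $\mathbf E\xi_\varepsilon$. Repeat this word $u_1/\varepsilon$ times, where $u_1$ is a large integer. The total weight is $O(W)$.

Use the frame $(t_0,1)$ with $t_0=P/Q=H(A)+O(\varepsilon)$. Up to $O(\varepsilon)$, the partial products are the maps $s\mapsto e^{-uQ}s$, $0\le u\le u_1$. By Lemma 7, the root MSE $\rho_j$ at the end of epoch $j$ satisfies
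$$\rho_j\le\rho_{j-1}/4+C\varepsilon\ln^2\varepsilon.$$
Within the epoch, the same bound holds without the factor $1/4$. Hence the MSE is $O(\varepsilon^2\ln^4\varepsilon)$. The steps are $O(\varepsilon^{q+2})$, so (3) holds. This proves that $\kappa(H)\le\beta+q$.

For the second assertion, fix $K$ and work in the last frame of Lemma 6, writing $\tau=\tau_K$ and $\delta=\delta_K$. Let $g$ realize $\tau V_2$. A bracket with a constant multiple of $V_0$ (see the proof of Lemma 5) gives a word $g_1$ realizing $-\tau V_1$, whose weight is $O(1/\delta)$ times larger. Execute
$$g^N\,g^{-2N}\,g^N\,g_1^{N_1},\qquad N=\lfloor u_0/\delta\rfloor,\quad N_1=\lfloor u_1/\delta\rfloor,$$
with constants $u_0,u_1$ to be chosen. The weight is $O(\varepsilon^{-\beta}\delta^{\mu/2-1})$. We may therefore take $W=\varepsilon^{-\beta}$. The steps are then $O(\varepsilon\delta)$, so (3) holds.

On the event in Lemma 7, the matrices $\hat\Gamma_l$ differ by $o(1)$ from those of the maps
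$$s\mapsto\frac{s}{1-u\tau s},\quad |u|\le u_0,\qquad\text{or}\qquad s\mapsto e^{-u\tau}s,\quad 0\le u\le u_1.\tag{10}$$
Two of them have poles at $s=\pm1/(u_0\tau)+o(1)$. The last segment $L_l$ contains $s=0$ but neither pole, so it lies in $|s|\le2/(u_0\tau)$. If $u_1$ is large in terms of $u_0$, the epoch thus ends with $|s|\le1$, whatever its initial state.

In the frame of the next epoch, this final state satisfies $|s|\le C_1$, where $C_1$ does not depend on $u_0,u_1$. Choose $u_0$ so that $u_0\tau C_1\le1/2$ throughout $\mathcal P$. If the event in Lemma 7 occurs in that epoch too, (10) gives $|s|\le3C_1$ at all its times. The MSE is therefore $O(\zeta_K^2+\varepsilon^2)=O(\varepsilon^{2-2^{1-K}})$. Since $K$ is arbitrary, $\kappa(H)\le\beta$. △

**Theorem 3** (exact exponent). *If $H$ is parabolic and $\mu\le1$, then $\kappa(H)\ge\beta+1$. If $H$ also has the form in Theorem 2 with $q=1$, then $\kappa(H)=\beta+1$.*

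**Proof.** Suppose that (4) holds with $\beta\le\kappa<\beta+1$. Choose $z\in(0,1)$ such that $\kappa'=1+\beta(1-z)>\kappa$, and take $\zeta=R^{1-z}$. Since $\beta\le2$, we have $\ell_0\le1/R$. Lemma 3 gives $\Delta(\ell_0)\preceq R$. By (7),
$$\Lambda(R^{1-\kappa'})=\Lambda(\ell_0/R)\preceq R^z,$$
contrary to Lemma 4. The upper bound follows from Theorem 2. △

## 4. IDENTIFICATION OF THE VOLATILITY AND RESPONSE FUNCTIONS

Let $a_0>0$ on $B$, and let items 1 and 2 of Definition 4 hold. With $a_0$ frozen, the leading gradient of either function (1) is proportional to $(1,-ka_1/a_0)$, where $k=2$ for the volatility and $k=1$ for the response function. Since $a_1$ varies along the level sets, both functions are parabolic. Both are also ratios of quadratic polynomials. Taking $r=0$ for the volatility and $r=1$ for the response function, we obtain the following.

| Range | Best exponent $1/\kappa(H)$ of the MSE |
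|---|---|
| $m+2r\le2\nu$ | equal to $2\nu/(4\nu+m+2r)$ |
| $2\nu<m+2r<6\nu$ | strictly smaller than $2\nu/(2\nu+m+2r)$ |
| $m+2r\ge28\nu$ | equal to $2\nu/(2\nu+m+2r)$ |

For $m=1$ and $\nu=2$, full recursion lowers the exponent from $4/5$ to $4/9$ for the volatility, and from $4/7$ to $4/11$ for the response function. We have not found the exact exponent in the second row, nor whether a loss occurs for $6\nu\le m+2r<28\nu$.

The estimators of Theorem 2 apply to the nonlinear autoregression of [1], with the $m$ preceding values as inputs, whenever the resulting sequence belongs to $\mathcal P$. They need no joint densities of different $Z_l$. The lower bounds concern the class $\mathcal P$, and we do not claim them for its autoregressive part alone.

## APPENDIX

Let $\|\cdot\|_k$ be the $C^k$ norm on a box whose sides are bounded away from zero. For real or $L_2$-valued functions, we use the standard interpolation inequality
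$$\|u\|_k\le C\|u\|_j^{(M-k)/(M-j)}\|u\|_M^{(k-j)/(M-j)},\qquad j\le k\le M.\tag{11}$$
In particular, if $\|u\|_0\preceq v$, $v\ge1/n$, and $\|u\|_M\le C_Mn^4$ for all $M$, then $\|u\|_k\preceq v$ for each $k$.

Apply this to the centered $L_2(f_0)$-valued function $\varphi_l(t,Z)$. Each of its $t$-derivatives has norm $\tilde O(\sigma_l)$. By (5) and the Cauchy–Schwarz inequality, the functions $\chi_l(t)=\int\varphi_l(t,\cdot)\psi_{e\zeta}$ satisfy
$$\|\chi_l\|_k\preceq\zeta^\beta\sigma_l.\tag{12}$$
The same bound, with $\zeta=1$, holds for every $\psi_e$.

**Proposition 1** [13]. *For a martingale starting at zero, with increments bounded by $b$ and predictable quadratic variation $\langle M\rangle$,*
$$\mathbf P\{|M_k|\ge y\text{ and }\langle M\rangle_k\le v\text{ for some }k\}\le2e^{-y^2/(2v+2by)}.$$

**Proposition 2.** *Consider at most $n$ maps $s\mapsto s+U_l(s,p)$ with $\|U_l\|_M\le C_Mn$ on a box, for every $M$. Suppose that every consecutive composition $s+U_I$ satisfies $|U_I|\le v$ there, where $1/n\le v\le n^{-c}$. After the $s$-interval is shortened by $O(v\ln n)$, we have $\|U_I\|_M\le C_Mn^3$ and $\|U_I\|_k\preceq v$.*

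**Proof.** Split a composition into halves:
$$U_I(s,p)=U'(s,p)+U''(s+U'(s,p),p).\tag{13}$$
A derivative of order $k\le M$ consists of the corresponding derivatives of $U'$ and $U''$ and a bounded number of products. Each product has at least two factors, which are derivatives of orders $k_i\ge1$ with $\sum(k_i-1)=k-1$.

Put $x_k=\max\{\|U'\|_k,\|U''\|_k\}$. If $x_1\le1$, then (11) with $j=1$ bounds each product by $Cx_1x_M$. Hence $\|U_I\|_M\le(2+Cx_1)x_M$. As long as $x_M\le Cn^3$, we have $x_1\le Cv^{1-1/M}n^{3/M}=o(1)$ for large $M$. Each of the $\lceil\log_2n\rceil$ doublings therefore multiplies the norm by at most three. This proves the first bound, and (11) gives the second. △

In a quiet window, Proposition 2 applies to $U_I(s,p)=u_I(H(a)+Rs,p)/R$ and gives $\|U_I\|_k\preceq\omega$. In particular, $1/2\le\partial_t\Phi_I\le2$ on the tube.

**Proof of Lemma 1.** First suppose that $I=(i,j]$ satisfies
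$$\sum_{l\in I}\sigma_l^2\le R^2\omega^2.\tag{14}$$
Work in the coordinate $s$, and write $\Psi_I=s+U_I$. Start the recursion at time $i$ from a point $|s_i|\le1$. Let $\tau$ be the first time at which $|s_l-s_i|>\sqrt\omega$. Let $d_l$ be the conditionally centered increment of $s_l$ for $l\le\tau$, and zero afterwards.

We have $|d_l|\le2\omega^2$, and the conditional variances sum to $O(\omega^2)$. Thus $\Sigma=\sum d_l^2$ satisfies $\mathbf Ee^{\Sigma/\omega^2}\le C$. Telescoping $\Psi_{(l,k]}(s_l)$ in $l$ and using Taylor's formula gives, for $k\le\tau$,
$$s_k=\Psi_{(i,k]}(s_i)+M_k+O(\Sigma),\qquad M_k=\sum_{l\le k}w_{lk}d_l,\tag{15}$$
with predictable weights $w_{lk}\in[1/2,2]$. Proposition 1, applied for each $k$, shows that $\mathbf P\{\tau\le j\}$ is smaller than every negative power of $n$.

Now let $s_i$ be the actual state of the estimator. Since $\mathbf Es_l^2\le\omega^4$ at all times, the event $E=\{|s_i|\le2\omega^2\}$ has probability at least $3/4$. By (15) and orthogonality,
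$$\mathbf E[\Psi_I(s_i)^2;E]+\mathbf E[M_j^2;E]\le C\omega^4.$$
The first term gives $|U_I(0,p)|\le C\omega^2$, that is, $|u_I(H(a),p)|\le C\varepsilon$.

For each $l$, the events $E$, $\{\tau\ge l\}$, and $\{|s_{l-1}|\le2\omega^2\}$ occur together with probability at least $1/3$. Since $f_p\ge f_0/2$, the second term gives
$$\sum_{l\in I}\ \min_{|t-H(a)|\le2\varepsilon}\mathbf D_0\,\varphi_l(t,Z)\le C\varepsilon^2.\tag{16}$$
The standard deviation of $\varphi_l(t,Z)$ has Lipschitz constant $\tilde O(\sigma_l)$ in $t$. If $\sigma_l\ge2/n$, it therefore exceeds $\sigma_l/4$ on an interval of length $n^{-c}$, for arbitrarily small $c$. Integrating (16) over $H(a)\in J$, we obtain $\sum\sigma_l^2\preceq\varepsilon^2=R^2\omega^4$.

One more step adds only $O(\varepsilon^2)$ to this sum. By induction on the number of steps, (14) thus holds in every quiet window. The Cauchy–Schwarz inequality gives $\ell(I)\preceq\sqrt n\,\varepsilon$.

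Finally, apply the bound on $\tau$ to all subwindows and to a grid of starting points with spacing $\sqrt\omega$. The random updates are increasing, because $\partial_t\varphi_l=o(1)$ by (3) and (11). Hence, with probability $1-O(1/n)$, all their consecutive compositions move every point of $[-3/4,3/4]$ by at most $2\sqrt\omega$. Proposition 2, applied to these random maps, gives the last assertion. △

**Proof of Lemma 2.** Since $\sigma_l\le R$, a window of length at most $k\ell$ splits into $O(k)$ windows of length at most $\ell$. Let $\pi_i$ be their $t$-derivatives along a trajectory. Consecutive products of the $\pi_i$ lie in $[1/2,2]$, so $|\prod\pi_i-1|\le2\sum|\pi_i-1|$. This proves (6).

For leading $e$, put $\partial_*=\partial/\partial\theta_{e\zeta}+\zeta\,\partial/\partial a_e$, so that $\partial_*f_p=\psi_{e\zeta}$. We compute $\partial_*\Phi_I$ in two ways. Differentiating $u_I=RU_I((t-H(a))/R,p)$ gives
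$$\partial_*\Phi_I=-\zeta\,\partial_eH(a)\,\partial_tu_I+O(R).\tag{17}$$
For $I=(i,j]$, the chain rule along the mean trajectory $(t_l)$ gives
$$\partial_*\Phi_I=\sum_{l\in I}\partial_t\Phi_{(l,j]}(t_l,p)\,\chi_l(t_{l-1}).\tag{18}$$
If $\ell(I)\le\ell_0$, then (12) bounds (18) by $\tilde O(R)$. Since $\nabla_*H\ne0$, relation (17) gives $\Lambda(\ell_0)\preceq R/\zeta$.

To prove (7), put $\ell_1=n^{-c}\ell_0R^{-z}$ with $c$ small. Split a window $I$ of length at most $\ell_1$ into $N=O(n^{-c}R^{-z})$ pieces of length at most $\ell_0$. Let $Y_k$ be the $\partial_*$-derivative of the composition of the first $k$ pieces. Then
$$Y_k=\pi_kY_{k-1}+y_k,$$
where $\pi_k$ and $y_k$ are the $t$-derivative and the $\partial_*$-derivative of the $k$th piece. Primes will denote the same quantities at the partner $a'$, with the same $\theta$ and the same initial point.

The functions $\chi_l$ do not depend on $p$, and the two trajectories stay within $R$ of each other. Hence (12) and (18) give
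$$|\pi_k-\pi_k'|\le\Delta(\ell_0)\preceq R^z,\qquad |y_k-y_k'|\preceq(\Delta(\ell_0)+R)\zeta^\beta\ell_0\preceq R^{1+z}.$$
Also, $|Y_k'|\le C(R+\zeta\Lambda(\ell_1))$ by (17). Solving the recurrence
$$Y_k-Y_k'=\pi_k(Y_{k-1}-Y_{k-1}')+(\pi_k-\pi_k')Y_{k-1}'+(y_k-y_k'),$$
we obtain $|Y_N-Y_N'|\preceq n^{-c}(R+\zeta\Lambda(\ell_1))$. Using (17) for all leading $e$, we conclude that
$$\zeta\,\big|\partial_tu_I(t,p)\nabla_*H(a)-\partial_tu_I(t,p')\nabla_*H(a')\big|\le CR+o(1)\,\zeta\Lambda(\ell_1).$$
The two gradients are uniformly linearly independent, so the left side is at least a constant times $\zeta|\partial_tu_I(t,p)|$. Taking the supremum gives $\Lambda(\ell_1)\le CR/\zeta$. Since $c$ is arbitrary, (6) yields (7). △

**Proof of Lemma 3.** Fix $\theta$. Here we work on $J\times B_0$ rather than on the tube, where $B_0\supset\Omega$ is a cube. The mean updates are affine in $a$, so they are defined there.

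Because $H$ is linear in one coordinate, any polynomial vanishing on $\{a\in\Omega:H(a)=t\}$ is divisible by $H-t$. If its degree is at most two, it is a constant multiple of $H-t$. For a smooth function $G(t,a)$, write $[G]=\sup_{a\in\Omega}|G(H(a),a)|$. Taylor's formula, equivalence of norms on polynomials, and compactness of $J$ give
$$|G|\le C_2\big([G]+\|\partial_a^2G\|_0\big),\qquad |G-\lambda_G(t)(H-t)|\le C\big([G]+\|\partial_a^3G\|_0\big).\tag{19}$$
Here $\lambda_G(t)$ is a fixed second $a$-derivative of $G$ at $(t,a^0)$, divided by the corresponding nonzero derivative of $H$.

Suppose that all subwindows of $I$ satisfy $\|u\|_3\preceq R$. Put $N_j(I)=\max_{k\le3-j}\|\partial_t^k\partial_a^ju_I\|_0$. We claim that
$$N_j(I)\preceq R^{j-1}\ell(I),\qquad j=1,2,3.\tag{20}$$
For one step, this follows from (12) and $N_2=N_3=0$. In general, use induction on $j$ and differentiate the splitting (13) of $u_I$.

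A product in which one factor carries all $j$ differentiations in $a$ is at most $\tilde O(R)(N_j(I')+N_j(I''))$. In the other products, these differentiations are distributed as $(1,1)$, $(2,1)$, or $(1,1,1)$. Bound a factor carrying the most by the induction hypothesis, and all other factors by $\tilde O(R)$. This gives
$$N_j(I)\le(1+\tilde O(R))\big(N_j(I')+N_j(I'')\big)+\tilde O(R^{j-1}\ell(I)).$$
Summing over the $O(\ln n)$ levels of splitting proves (20).

Call a subwindow of the quiet window *short* if its length is at most $n^{-c}$, with $c$ small. We show by doubling the number of steps that short windows satisfy $|u_I|\le2C_2R$. Quietness gives $[u_I]\le R$, so (19) proves this for single steps. After a doubling, we have the bound $4C_2R$. Proposition 2 and (20) then give $N_2\le R$, and (19) restores the bound $2C_2R$. Thus short windows satisfy (20) and $\|u_I\|_k\preceq R$.

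Now split a window $I$ of length at most $1/R$ into $N=O(n^c/R)$ short windows $I_k$, and put $G=\sum u_{I_k}$. Trajectories in the tube stay within $O(R)$ of $H(a)$. Therefore
$$[G]\preceq[u_I]+NR^2\preceq n^cR,\qquad \|\partial_a^3G\|_0\preceq R^2\ell(I)\le R.$$
By (19) and (11), $\partial_tG(H(a),a)=-\lambda_G(H(a))+\tilde O(n^cR)$. Along any trajectory $(t_k)$ in the tube, it follows that
$$\ln\partial_t\Phi_I=\sum_k\ln\big(1+\partial_tu_{I_k}(t_{k-1},p)\big)=-\lambda_G(H(a))+\tilde O(n^cR).$$
The main term depends on $a$ only through $H(a)$. Since $c$ is arbitrary, $\Delta(1/R)\preceq R$. △

**Proof of Lemma 4.** Suppose that such $\kappa'$ and $z$ exist, and take $\eta$ small. By Lemma 1, a quiet window has length $\tilde O(\varepsilon^{1-\kappa})$, which is at most $R^{1-\kappa'}$. On the tube it therefore satisfies
$$|u_I|\le C\varepsilon+2R\Lambda(R^{1-\kappa'})\le\omega R.$$
Single steps also satisfy $|u_I|\le\omega R$. If all windows with at most $2^k$ steps do so, then those with at most $2^{k+1}$ steps are quiet, and hence do so as well. Thus $(n,2n]$ is quiet for every large $n$.

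Take $\theta=0$ and $H(a)$ in the middle half of $J$. Run two copies $T,T'$ of the estimator, with independent observations up to time $n$ and common observations afterwards. By Chebyshev's inequality, with probability $1-o(1)$ both are within $R_N/2$ of $H(a)$ at all times $N=2^kn$. Their distance then tends to zero along these times.

By Lemma 1, outside a further event of probability $o(1)$, this distance remains at least
$$|T_n-T_n'|\prod_{k\ge0}\big(1-C(2^kn)^{-\eta/4}\big)\ge\tfrac12|T_n-T_n'|.$$
Hence $\mathbf P\{T_n=T_n'\}\to1$ uniformly in $a$. For large $n$, the law of $T_n$ thus has an atom of mass at least $3/4$ for every such $a$.

This law depends continuously on $a$ in total variation. The position of the atom is therefore locally constant in $a$, and hence constant. But it must lie within $2\varepsilon$ of $H(a)$, which ranges over a fixed interval. This is a contradiction. △

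**Proof of Lemma 5.** Two operations are available in any frame. If words $g_1,\dots,g_k$ realize some fields, then $g_1\cdots g_kg_k\cdots g_1$ realizes twice their sum, because the second-order terms in the Campbell–Hausdorff formula cancel.

If $g,h$ realize $V,V'$, consider the word
$$(g\,h\,g^{-1}h^{-1})(g^{-1}h^{-1}g\,h).$$
The third-order terms of its two factors cancel, so its product is $\exp(\pm2\delta^2[V,V']+O(\delta^4))$. Repeated $1/\delta$ times, it realizes $\pm2[V,V']$. Thus a bracket multiplies the weight by $O(1/\delta)$. Signs and numerical factors can be absorbed into signals, and we omit them from now on.

Since $[V_i,V_j]=(j-i)V_{i+j-1}$, each $V_i$ is a multiple of a bracket of two of $V_0,V_1,V_2$. A product of $2^k$ means of signals, times $V_i$, is therefore a bracket of two such expressions with $2^{k-1}$ factors each. Pad monomials with ones, use induction on $k$, and add the monomials. △

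**Proof of Lemma 6.** Put $a^k=\mathbf E\xi_{\zeta_k}$ and
$$H_k=H(a^1)+\nabla H(a^1)(a^k-a^1),\qquad k\ge1.$$
Since $\zeta_1^2=\varepsilon$, we have $H_k=H(A)+O(\zeta_k)$. Also put $H_0=0$, $\zeta_0=1$, and $\delta_0=\varepsilon$.

We first describe the passage from frame $k$ to frame $k+1$. Their coordinates are related by
$$s'=(s-c_k)/\delta_{k+1},\qquad c_k=(H_{k+1}-H_k)/\zeta_k=O(1),\qquad \delta_{k+1}^2=\delta_k.$$
This change multiplies matrix norms by at most $C/\delta_{k+1}$. Suppose that a word realizes $\tau(s-c_k)^2\partial_s$ in frame $k$, and repeat it $1/\delta_k$ times. In frame $k+1$, the product is
$$\exp\big(\delta_{k+1}\tau V_2+O(\delta_k^2/\delta_{k+1})\big)=\exp\big(\delta_{k+1}\tau V_2+O(\delta_{k+1}^3)\big),$$
and the partial products are $\mathrm{Id}+O(\delta_{k+1})$. So the repeated word realizes $\tau V_2$ there.

For $k=0$, apply this to the field $(Q(a^1)t-P(a^1))^2\partial_t$, which Lemma 5 realizes. We obtain $\tau_1=Q(a^1)^2$ and the weight
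$$O\big(\varepsilon^{-q-2-\mu/2}\big).\tag{21}$$
Since $\mu\ge4q+6$, this is within the bound (8) for every $k\ge1$.

Suppose that the assertion holds for $k$. Put $G_0=Q(a^1)^2$ and $G_e=(Q^2\partial_eH)(a^1)$, where $e\ge1$ numbers the coordinates. Then
$$c_k=\sum_e G_e\,d_e/G_0,\qquad d=(a^{k+1}-a^k)/\zeta_k.$$
Besides $\tau_kV_2$, two kinds of fields are realized in frame $k$ within the weight (8).

First, $d_eV_0$ is realized by one letter. Its signal is a coordinate of $(\xi_{\zeta_{k+1}}-\xi_{\zeta_k})/\zeta_k$, which has weight $\zeta_k^{-1}\zeta_{k+1}^{-\mu}=\varepsilon^{-\beta}\delta_k^{1+\mu/2}$.

Second, each product $G_eG_{e'}$, $e,e'\ge0$, is a polynomial in $a^1$ of degree at most $2^{q+2}$. Lemma 5 realizes $G_eG_{e'}\partial_t$ in frame $0$ with weight (21). The same word realizes $G_eG_{e'}V_0$ in frame $k$.

From $xV_0$, $yV_0$, $zV_0$, and $\tau V_2$, one level of brackets gives $x\tau V_1$ and $z\tau V_1$. A second level gives $x\tau^2V_2$ and $xy\tau V_0$. A third gives $xy\tau^2V_1$ and $xyz\tau^2V_0$. Three levels therefore suffice to realize
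$$\tau_k^2\Big(G_0^2V_2-2\sum_eG_0G_e\,d_eV_1+\sum_{e,e'}G_eG_{e'}\,d_ed_{e'}V_0\Big)=\tau_k^2G_0^2\,(s-c_k)^2\partial_s.$$
Passing to frame $k+1$ gives $\tau_{k+1}=\tau_k^2G_0^2$. Altogether, the weight (8) has been multiplied by $O(\delta_k^{-4})$. Finally,
$$\delta_k^{\mu/2-3}\le\delta_k^{1/2+\mu/4}=\delta_{k+1}^{1+\mu/2},$$
because $\mu\ge14$. △

**Proof of Lemma 7.** Use only every $\lceil\ln^2\varepsilon\rceil$th observation. Assign $b=\lceil w'W\rceil$ of these to a letter $(\xi,t^i\partial_t)$ of weight $w'$. At each of them, apply the map $\exp(\varepsilon b^{-1}\xi(Z)\,t^i\partial_t)$. Let $\hat\Gamma_l$ be the product of the first $l$ such maps.

Choose $J_1$ containing $H(B)$ in its interior. The maps just defined move points of $J_1$ by at most $\gamma=C\varepsilon w/W$. Follow each of them by $t\mapsto t-\gamma\chi(t)$, where $\chi$ is smooth and nondecreasing, vanishes near $H(B)$, and equals $-1$ and $1$ near the left and right ends of $J_1$. The resulting updates preserve $J_1$. After a smooth cutoff outside $J_1$, they have the stated bounds.

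In the given frame, the matrices $D_l=\Gamma_l^{-1}\hat\Gamma_l$ satisfy
$$D_l=(\mathrm{Id}+Y_l)D_{l-1},\qquad Y_l=\exp\big(\delta b^{-1}(\xi-\mathbf E\xi)X_l\big)-\mathrm{Id},$$
with bounded nonrandom matrices $X_l$. The definition of weight gives
$$\|Y_l\|\le C\delta,\qquad \sum_l\big(\|\mathbf EY_l\|+\mathbf E\|Y_l\|^2\big)\le C\delta^2\sum_{\text{letters}}\frac{w'}{W}\le C\delta^2.$$

For bounded variables separated by a gap $\tau$, the covariance is at most $4\alpha(\tau)$ times the product of their sup-norms [14]. Hence conditioning on the previously used observations changes these expectations, in $L_1$, by less than every power of $\varepsilon$. With probability $1-O(\varepsilon^2)$, the sum of the conditional versions is thus also $O(\delta^2)$. Apply Proposition 1 to the martingale part of each entry of $D_l$, stopped when $\|D_l\|$ first exceeds two. We obtain $\max_l\|D_l-\mathrm{Id}\|=O(\delta\ln^2\varepsilon)$ with probability $1-O(\varepsilon^2)$.

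On this event, $\hat\Gamma_l(t_0)=H(A)+o(1)$ for all $l$. Let $L_l'\subset J_1$ be the segment joining this point to the current state. Each linear-fractional step is increasing on $J_1$. The correction by $\chi$ can only move the state toward $\hat\Gamma_l(t_0)$, and it does not pass that point. Hence the segments $L_l=\hat\Gamma_l^{-1}(L_l')$ are nested and contain $t_0$. △
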